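# Memorization in Minimum-Norm ReLU Generators: A Threshold Near $Kn$ Latent Vectors and a Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan, Raffel and Goodfellow treat memorization in GANs as a learning task: a generator is fitted to $n$ training points on $m$ random latent vectors, and is then tested on fresh ones. They show that uniform convergence needs $m=\Omega(n)$, and suggest that some architectures may need $m=\Omega(Kn)$, where $K$ is the latent dimension. We study ReLU generators of unlimited width and fixed depth at least four that fit the latent vectors with minimum weight norm. We assume Gaussian latent vectors with $K\ge C\log^2(mK)$ and random, well-spread data in a cube. We suppress factors polynomial in $\log(mK)$, the data dimension and the inverse copying tolerance. In this setting, about $Kn$ latent vectors are necessary and sufficient for memorization. For $m\ge Kn^{3/2}$, the probability of an output that is not a copy is about $(K/m)^{1/3}$, so the usual rate $m^{-1/2}$ is not attained. The main tool is a capacity bound that is independent of $K$: a generator of norm $b$ reproduces at most about $b^2$ training points with appreciable probability, although it can store about $Kb^2$ of them at given latent vectors.

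## 1 Introduction

The GAN objective rewards a generator for reproducing its training set, but training only visits finitely many latent vectors. Nagarajan, Raffel and Goodfellow [13] observed that memorization therefore has to be *learned*. A generator that copies $n$ training points on $m$ sampled latent vectors need not copy them anywhere else.

They prove two bounds for this task. The first says that a uniform convergence guarantee requires $m=\Omega(n)$. It limits a proof technique, and does not show that the learned generator fails to memorize. The second bounds the probability of a non-copy by roughly $n$ times a Rademacher complexity, which they expect to decay as $m^{-1/2}$. Their experiments need thousands of latent vectors per training point, and they suggest that the architecture could raise the requirement to $\Omega(Kn)$ in latent dimension $K$.

We determine how far these bounds can be improved when the generator is the ReLU network favored by weight decay, namely one of minimum weight norm. All layers are free, the width is unlimited, and the learner chooses which latent vector goes to which training point. We take high-dimensional Gaussian latent vectors and random, well-spread data (Conditions I and II below). Up to factors polynomial in the data dimension, the inverse copying tolerance and $\log(mK)$, we prove the following.

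1. At every fixed depth, the learned generator reproduces at most $1+m/K$ training points with probability $n^{-2}$ or more. So memorization requires $Kn$ latent vectors.
2. At every fixed depth of at least four, $Kn$ latent vectors suffice.
3. At these depths, once $m\ge Kn^{3/2}$, the probability of a non-copy is $(K/m)^{1/3}$.

These are statements about norm minimizers. We do not prove that a particular GAN training algorithm finds one.

**Related Work.** Much of the theory of generalization in GANs concerns the discriminator [4]. The expressive power of generators has been studied in terms of width and depth [19], whereas we bound it by the weight norm. For diffusion models, George, Veiga and Macris [9] show in a random features model that more noise samples per training point can increase memorization, and Latourelle-Vigeant et al. [12] analyze memorization under lazy training. Both keep the features fixed.

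We build on three ideas. First, Gaussian isoperimetry forces a Lipschitz generator to place mass between separated modes [18, 16, 11]. We use that argument unchanged; our task is to find the Lipschitz bound that results from fitting $m$ latent vectors. Second, Bubeck, Eldan, Lee and Mikulincer [7] approximately fit polynomially many points with near-optimal total weight, by perturbing random neurons and iterating on the residual. Lemma A.2 follows this plan to obtain the exact fit that we need. Third, Ardeshir, Hsu and Sanford [3] show that minimum-norm networks need nearly quadratically many samples to learn parities, because interpolating a small sample is cheaper than representing the target. Our lower bound makes a similar comparison.

Our setting has no fixed target, so we must bound the cost of *every* map that turns Gaussian noise into copies of the data. Theorem 2.1 does this. The resulting gap of a factor $K$ resembles the law of robustness [8], which concerns parameter counts in supervised learning.

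### 1.1 Preliminaries

We write $n,m,d$ for the quantities $m_{\rm data},m_{\rm latent},K'$ of [13]. As in their high-dimensional experiment, the embedding used to compare datapoints is the identity. The training points are $x_1,\dots,x_n\in[-1,1]^d$. The training latent vectors $S=(z_1,\dots,z_m)$ and a fresh latent vector $z$ are drawn from $N(0,I_K)$, independently of each other and of the data. The Euclidean norm is $|\cdot|$.

Let $\sigma(t)=\max(t,0)$. A generator of depth $L\ge2$ and its norm are
$$G(z)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1(z,1))\big),\qquad \|G\|=\prod_{l=1}^L\|W_l\|_F .$$
The widths are arbitrary, and the constant input supplies biases. Rescaling the layers shows that minimizing $\|G\|$ is equivalent to minimizing the weight decay penalty $\sum_l\|W_l\|_F^2$ [14]. Note that $G$ is $\|G\|$-Lipschitz.

Fix a copying tolerance $\alpha\in(0,1]$ and put
$$\ell=\lceil\ln(mK)\rceil,\qquad \Lambda=2d\ell/\alpha .$$
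We write $A\lesssim B$ if $A\le\Lambda^{C}B$ with $C$ depending only on $L$, and $A\approx B$ if both directions hold. The bounds are most informative when $\alpha$ is constant and $d$ is of order $\log n$, a regime considered in [13]. All suppressed factors are then polylogarithmic. Elsewhere, $C$ and $c$ denote positive absolute constants.

## 2 Memorization begins at about $Kn$ latent vectors

We use two conditions.

**Condition I.** We have $n\ge16$, and the $x_i$ are i.i.d. from a distribution on $[-1,1]^d$ that gives every ball of radius $5\alpha$ probability at most $n^{-4}$.

**Condition II.** The number $m$ is a multiple of $n$, and $K\ge C_0\ell^2$ for a sufficiently large absolute constant $C_0$.

The uniform distribution used in [13] satisfies Condition I when $d\ge\log_2n$ and $n$ is large, since such a ball has volume at most $(C/\sqrt d)^d$. Condition II allows $m$ up to $e^{c\sqrt K}$.

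**The generator learning task.** An assignment $\iota:[m]\to[n]$ is *balanced* if it takes each value $m/n$ times. A generator *fits* $S$ if, for some balanced assignment, $|G(z_j)-x_{\iota(j)}|\le\alpha$ for all $j$. Let $b^\star$ be the infimum of $\|G\|$ over depth-$L$ generators that fit $S$. A *learned generator* is any such generator with $\|G\|\le2b^\star$.

We measure memorization by
$$p_i(G)=\Pr_z\big[|G(z)-x_i|\le2\alpha\big],\qquad \operatorname{err}(G)=\Pr_z\Big[\min_i|G(z)-x_i|>2\alpha\Big].$$
The second quantity is the one bounded in [13, Theorem 2.2]. We also need the first, because a generator that always outputs $x_1$ has zero error without having memorized the dataset.

Our first result applies to all generators, however they were trained.

**Theorem 2.1.** *Let $n\ge16$, $L\ge2$ and $0<q\le1/n$. Suppose the $x_i$ are i.i.d. and every ball of radius $3\alpha$ has probability at most $q/(4n)$. With probability at least $1-1/n$ over the data, every depth-$L$ generator, of every width and Gaussian latent dimension, satisfies*
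$$\#\{i:p_i(G)\ge q\}\le \frac{CLd^2}{\alpha^2}\,\ln^5\!\Big(\frac d{\alpha q}\Big)\,\big(1+\|G\|^2\big).$$

A direct covering argument would give $K\|G\|^2$, because a latent vector has squared length about $K$. To remove the factor $K$, we restrict $G$ to a random subspace of polylogarithmic dimension. By hypercontractivity, the restriction still outputs a constant fraction of the points that $G$ reproduces. It is also a network on *unit* vectors whose norm exceeds $\|G\|$ by only a polylogarithmic factor.

Fitting $S$ only requires $\|G\|^2\lesssim1+m/K$. This gives the lower bound.

**Theorem 2.2.** *Assume Conditions I and II, and let $L\ge2$. With probability at least $1-C/n$, every learned generator $G$ satisfies*
$$\#\{i:p_i(G)\ge n^{-2}\}\lesssim1+\frac mK .$$

Thus, once $n$ exceeds the suppressed factors, reproducing even half of the dataset requires $m\gtrsim Kn$. This is the dependence suggested in [13], and it holds for the learned generator itself. The next theorem shows that it cannot be increased, and describes what happens above the threshold.

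**Theorem 2.3.** *Assume Conditions I and II, and let $L\ge4$. Suppose $m\ge\Lambda^{C_1}Kn$, where $C_1$ is a sufficiently large constant depending on $L$. Put*
$$\delta=\frac{Kn}m+\Big(\frac Km\Big)^{1/3}.$$
*With probability at least $1-C/n$, the following hold for every learned generator $G$.*

1. *$\|G\|\approx\sqrt n+(m/K)^{1/3}$.*
2. *The fraction of indices $i$ with $p_i(G)<1/(16n)$ is $\lesssim\delta$.*
3. *$\min\{n^{-1/2},(K/m)^{1/3}\}\lesssim\operatorname{err}(G)\lesssim\delta$.*

*In particular, if also $m\ge Kn^{3/2}$, then $\operatorname{err}(G)\approx(K/m)^{1/3}$.*

The exponent $1/3$ comes from a trade-off. Switching between training points across gaps of width $\varepsilon$ costs norm $1/\varepsilon$. About $\varepsilon m$ latent vectors fall in the gaps, and correcting them costs $\sqrt{\varepsilon m/K}$. The total is smallest at $b\approx(m/K)^{1/3}$. At this norm, the isoperimetric lower bound $1/b$ on the error meets the generalization upper bound $b^2K/m$.

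This does not contradict [13, Theorem 2.2]. The norm needed to fit $S$ grows with $m$, so the class of generators in that theorem cannot be held fixed as $m$ increases.

## 3 Examples

**Theorem 2.1 has the right dependence on the norm.** Take any $k\ge2$ points of the cube, and let $K\ge\lceil\log_2k\rceil$. There is a depth-three generator of norm at most $\sqrt k\,(2d\log_2k)^{C}$ that outputs each of them with probability at least $1/(4k)$ (Appendix A.4). In contrast, under Condition II with $m=n$, a generator of norm $\lesssim1+\sqrt{n/K}$ stores all $n$ training points at the training latent vectors (Appendix A.2).

**The intermediate range.** The two error bounds in Theorem 2.3 differ for $m$ between $Kn$ and $Kn^{3/2}$. Both are attained by generators of nearly minimal norm.

**Proposition 3.1.** *Under the assumptions of Theorem 2.3, suppose $m\le Kn^{3/2}$. With probability at least $1-C/n$, there are depth-$L$ generators $G_-$ and $G_+$ that fit $S$, have norm $\approx b^\star$, and satisfy*
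$$\operatorname{err}(G_-)\lesssim n^{-1/2},\qquad\operatorname{err}(G_+)\ge\frac{Kn}{4m}.$$

So no argument that tolerates the suppressed factors in the norm can narrow this range. These examples need not be within a factor two of $b^\star$, and we do not determine the error of the exact minimizer here.

## 4 Conclusion

For minimum-norm ReLU generators of fixed depth at least four, under Conditions I and II, the lower bound of [13] improves from $n$ to $Kn$ latent vectors and no further, up to the suppressed factors. Beyond $Kn^{3/2}$ latent vectors, the error decays as a cube root. The results support their proposal of fixing a finite latent set, and indicate how large it can be: with $m$ well below $Kn$, most training points are rarely sampled. They do not show that the other outputs are realistic. The sharp dependence on $d$, matching upper bounds at depths two and three, and the behavior of actual training dynamics remain open.

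## A Appendix

We begin with standard rules for combining networks. Let $c_L(f)$ be the infimum of the norms of depth-$L$ networks computing $f$. Covering bounds and Gaussian inequalities are collected in Appendix B.

**Lemma A.1.** *For $L\ge2$:*

1. *$c_L(\sum_kf_k)^{2/L}\le\sum_kc_L(f_k)^{2/L}$.*
2. *For scalar $f$ and a vector $v$, we have $c_L(fv)\le|v|c_L(f)$, $\;c_{L+1}(\sigma(f))\le c_L(f)$ and $c_{L+1}(f)\le2c_L(f)$.*
3. *$c_3(P\circ u)\le c_2(P)\,c_2((u,1))$.*

*Proof.* For (1), rescale each network so that its layers have equal norms, and place the networks side by side. Squared Frobenius norms add in every layer. For (2), multiply the last layer by $v$, append one unit, or use $f=\sigma(f)-\sigma(-f)$. For (3), merge the two adjacent linear maps and use $\|AB\|_F\le\|A\|_F\|B\|_F$. ∎

So adding $\lesssim1$ networks, assembling $d$ output coordinates, and increasing the depth to $L$ cost only suppressed factors.

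### A.1 Proof of Theorem 2.1

**Restricting to a random subspace.** Put $N=\lceil1/q\rceil$, $\rho=1/\ln(1/q)$ and $r=\lceil4\rho^{-2}\ln(2N)\rceil$. Fix unit vectors $\theta_1,\dots,\theta_N\in\mathbb R^r$ whose pairwise inner products are at most $\rho$ in absolute value. They exist by Hoeffding's inequality for normalized random sign vectors.

Fix the data and $G$, and let $k=\#\{i:p_i(G)\ge q\}$. Let $\Gamma$ be a $K\times r$ matrix of independent standard Gaussians. Each $\Gamma\theta_j$ is standard Gaussian, and any two are correlated with coefficient at most $\rho$ in absolute value.

For an index with $p_i(G)\ge q$, choose a set $A\subseteq\{z:|G(z)-x_i|\le2\alpha\}$ of Gaussian measure exactly $q$. Let $Y=\#\{j:\Gamma\theta_j\in A\}$, so that $\mathbb EY=Nq\ge1$. By Lemma B.3, two given vectors $\Gamma\theta_j$ both lie in $A$ with probability at most $q^{2-2\rho}=e^2q^2$. Hence
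$$\mathbb EY^2\le Nq+e^2(Nq)^2\le9(\mathbb EY)^2,$$
and $\Pr[Y>0]\ge1/9$ by Cauchy–Schwarz.

The number of these $k$ indices with $Y>0$ has mean at least $k/9$ and is at most $k$. It is therefore at least $k/18$ with probability at least $1/18$.

Write $W_1=[W,w_0]$. The map $H(\theta)=G(\Gamma\theta)$ is a depth-$L$ network with first layer $[W\Gamma,w_0]$, and
$$\mathbb E\|[W\Gamma,w_0]\|_F^2=r\|W\|_F^2+|w_0|^2\le r\|W_1\|_F^2 .$$
So $\|H\|\le5\sqrt r\,\|G\|$ except with probability at most $1/25<1/18$. We conclude:

$(*)$ *There is a depth-$L$ network $H$ on $\mathbb R^r$ with $\|H\|\le5\sqrt r\,\|G\|$ such that at least $k/18$ training points lie within $2\alpha$ of $\{H(\theta_1),\dots,H(\theta_N)\}$.*

**Counting.** The theorem is trivial if $\|G\|>\sqrt n$. For each power of two $b\in[1,2\sqrt n]$, apply Lemma B.1 at scale $\alpha$ to networks of norm at most $5\sqrt r\,b$ on $\theta_1,\dots,\theta_N$. This gives a cover $\mathcal C_b$, independent of the data, with
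$$\ln|\mathcal C_b|\le CLd^2\alpha^{-2}b^2\ln^5\big(d/(\alpha q)\big).$$
For $y\in\mathcal C_b$, the $N$ balls of radius $3\alpha$ around its entries have total data probability at most $Nq/(4n)\le1/(2n)$. They contain $t$ or more training points with probability at most $\binom nt(2n)^{-t}\le2^{-t}$.

Take $t_b=\lceil\log_2(n^2|\mathcal C_b|)\rceil$. There are at most $n$ values of $b$. So with probability at least $1-1/n$, for all $b$ and all $y\in\mathcal C_b$, these balls contain fewer than $t_b$ training points. On this event, $(*)$ gives $k\le18t_b$ whenever $\|G\|\le b$. Taking the smallest such $b$ proves the theorem. ∎

### A.2 Proof of Theorem 2.2

The following lemma is an exact-fit counterpart of the construction in [7].

**Lemma A.2.** *Suppose $K\ge C\ell^2$. With probability at least $1-e^{-\ell}$ over $S$, for every $y\in\mathbb R^m$ there is a depth-two network $f$ with $f(z_j)=y_j$ for all $j$ and*
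$$\|f\|\le C\ell^4\big(\|y\|_\infty+|y|/\sqrt K\big).$$

*Proof.* Put $g_{jk}=\langle z_j,z_k\rangle/K$ and $p=2\ell$. We work on the event that
$$|g_{jj}-1|\le\tfrac1{10},\qquad|g_{jk}|\le3\sqrt{\ell/K}\quad(j\ne k),\tag{1}$$
$$\Big|\sum_j\nu_jz_j\Big|^2\ge\frac K2\quad\text{for all }\nu\in\mathbb Z^m\text{ with }0<\|\nu\|_1\le2p.\tag{2}$$
By Gaussian tail bounds, (1) fails with probability at most $2me^{-cK}+m^2e^{-4\ell}$. Since $\sum_j\nu_jz_j\sim N(0,|\nu|^2I_K)$, (2) fails with probability at most $(2m+1)^{2p}e^{-K/16}$. The sum is at most $e^{-\ell}$.

Let $\mathcal A\subset\mathbb R^m$ be the convex hull of the vectors $\pm(\sigma(\langle v,(z_j,1)\rangle))_j$ with $|v|\le1$. It is compact, so its gauge $\|\cdot\|_{\mathcal A}$ is convex and lower semicontinuous. By Lemma A.1, every vector in $t\mathcal A$ is the vector of values of a finite depth-two network of norm at most $t$.

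Define the norm $\mathsf N(y)=\|y\|_\infty+3\sqrt{\ell/K}\,|y|$. It suffices to find, for each $y$ with $\mathsf N(y)=1$, a vector $\hat y$ with
$$\mathsf N(y-\hat y)\le\tfrac12,\qquad\|\hat y\|_{\mathcal A}\le C\ell^3.\tag{3}$$
Iterating on the residual and summing a geometric series then gives $\|y\|_{\mathcal A}\le2C\ell^3\mathsf N(y)$ for all $y$.

**A random neuron.** Let $\lambda^2=4(p+3)\ell$ and $w\sim N(0,\lambda^2I_K/K)$. Set $\phi_j=\langle w,z_j\rangle$ and
$$w'=w+\frac1{10K}\sum_ky_k\cos(\phi_k)\,z_k,\qquad\hat y_j=20\,\mathbb E\sin\langle w',z_j\rangle .$$
Then $\langle w',z_j\rangle=\phi_j+Y_j$, where $Y_j=\sum_ka_{jk}\cos\phi_k$ and $a_{jk}=y_kg_{jk}/10$. By (1), $\sum_ka_{jk}^2\le1/80$.

**Independent phases.** Let $\mathbb E_0$ denote expectation when the $\phi_k$ are replaced by independent uniform angles. Independence and symmetry give
$$\mathbb E_0\sin(\phi_j+Y_j)=\mathbb E_0\big[\cos\phi_j\,\sin(a_{jj}\cos\phi_j)\big]\prod_{k\ne j}\mathbb E_0\cos(a_{jk}\cos\phi_k)=\frac{a_{jj}}2\,\kappa_j .$$
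Here $\kappa_j\in[0.99,1]$, by $1-t^2/6\le(\sin t)/t\le1$ and $1-t^2/2\le\cos t\le1$. Therefore
$$\big|20\,\mathbb E_0\sin(\phi_j+Y_j)-y_j\big|\le|y_j|/8.\tag{4}$$

**The actual phases.** By (2), $|\mathbb Ee^{\mathrm i\langle\nu,\phi\rangle}|\le e^{-\lambda^2/4}\le m^{-p}e^{-3\ell}$ whenever $0<\|\nu\|_1\le2p$. Both
$$Y_j^{2p}\qquad\text{and}\qquad e^{\mathrm i\phi_j}\sum_{s<2p}\frac{(\mathrm iY_j)^s}{s!}$$
are trigonometric polynomials with frequencies $\|\nu\|_1\le2p$. Since $\sum_k|a_{jk}|\le\sqrt m$, their absolute coefficients sum to at most $e\,m^p$. So for each of them, $\mathbb E$ and $\mathbb E_0$ differ by at most $e^{1-3\ell}$.

Comparing even moments with those of Gaussians gives $\mathbb E_0Y_j^{2p}\le(2p-1)!!$, and hence $\mathbb EY_j^{2p}\le2(2p-1)!!$. The Taylor remainder of $e^{\mathrm iY_j}$ has modulus at most $Y_j^{2p}/(2p)!$. Its mean under either law is thus at most $2/(2^pp!)\le2e^{-3\ell}$. It follows that
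$$|(\mathbb E-\mathbb E_0)\sin(\phi_j+Y_j)|\le7e^{-3\ell}.$$
Together with (4), this gives $\mathsf N(y-\hat y)\le\frac18+140e^{-3\ell}(1+\sqrt m)\le\frac12$.

**The cost.** Let $R=1+|w'|+\max_j|\langle w',z_j\rangle|$. For $|t|\le R$,
$$\sin t=-\sin R+\cos(R)\,\sigma(t+R)-\int_{-R}^R\sin(s)\,\sigma(t-s)\,ds .$$
So $\|(\sin\langle w',z_j\rangle)_j\|_{\mathcal A}\le7R^2$, and Jensen's inequality gives $\|\hat y\|_{\mathcal A}\le140\,\mathbb ER^2$.

We have $\mathbb E|w|^2=\lambda^2$ and $\mathbb E\max_j\phi_j^2\le C\lambda^2\ell$. Also $\mathbb E\max_jY_j^2\le(2m(2p-1)!!)^{1/p}\le C\ell$. Finally, $|\mathbb E\cos\phi_j\cos\phi_k|\le1/m$ for $j\ne k$, so
$$\mathbb E|w'-w|^2=\frac1{100K}\sum_{j,k}y_jy_kg_{jk}\,\mathbb E[\cos\phi_j\cos\phi_k]\le\frac{3|y|^2}{100K}\le1 .$$
Thus $\mathbb ER^2\le C\ell^3$, which proves (3). ∎

To prove Theorem 2.2, choose any balanced assignment and apply Lemma A.2 to each output coordinate. By Lemma A.1, this gives an exact fit of norm $\lesssim1+\sqrt{m/K}$. Every learned generator therefore has $\|G\|^2\lesssim1+m/K$. Condition I lets us apply Theorem 2.1 with $q=n^{-2}$, and the result follows. ∎

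### A.3 Proof of Theorem 2.3

We need a generator in which the cost $\sqrt n$ of storing the data and the cost $1/\varepsilon$ of sharp transitions are added, not multiplied. We use several lookup tables, each valid on half of the latent space, and a sharp switch that selects the first valid one.

**Lemma A.3.** *Assume Condition II, and fix the data and $\varepsilon\in(0,1]$. With probability at least $1-2e^{-\ell}$ over $S$, there are a balanced assignment $\iota$ and a depth-four generator $F$ such that:*

1. *$\|F\|\lesssim\sqrt n+1/\varepsilon$, and every coordinate of $F$ takes values in $[-1,8\ell]$;*
2. *$F(z_j)=x_{\iota(j)}$ for all but $\lesssim n+\varepsilon m$ indices $j$;*
3. *$\Pr_z[F(z)\notin\{x_1,\dots,x_n\}]\lesssim\varepsilon+1/m$.*

*Proof.* Put $r=\lceil\log_2(8n)\rceil$ and $J=4\ell$. Choose disjoint blocks $B_1,\dots,B_J$ of $r$ latent coordinates, which Condition II permits. Choose $\eta$ so that $\Pr[|N(0,1)|\ge\eta]^r=1/2$. Then $1/(2r)\le\eta\le1$. Writing $z^{(s)}$ for the coordinates of $z$, define
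$$h_t(z)=\sum_{s\in B_t}\sigma(\eta-|z^{(s)}|),\qquad u_t(z)=\Big(\frac{\sigma(z^{(s)}+\eta/2)-\sigma(z^{(s)}-\eta/2)}\eta\Big)_{s\in B_t}\in[0,1]^r .$$
Since $\sigma(\eta-|a|)=\sigma(a+\eta)-2\sigma(a)+\sigma(a-\eta)$, we have $c_2(h_t)\le Cr$. Also $c_2((u_t,1))\le Cr^2$. If $h_t(z)<\eta/2$, then $u_t(z)\in\{0,1\}^r$ records the signs in block $t$.

Say that stage $t$ *captures* $z$ if $t$ is the first index with $h_t(z)=0$. Its *cell* is then $u_t(z)$.

**A balanced assignment.** Let $m_t$ be the number of training latent vectors not captured before stage $t$. Call the stage *active* if $m_t\ge Cn\ell$. Given the earlier blocks, each remaining vector is captured independently with probability $1/2$, and enters a given cell with probability $2^{-r-1}\le1/(16n)$. By Chernoff's bound, with probability at least $1-e^{-\ell}$, every active stage has
$$m_t/4\le m_{t+1}\le3m_t/4$$
and at most $m_t/(4n)$ vectors in each cell. Since $(3/4)^Jm<1$, fewer than $Cn\ell$ vectors remain after the active stages.

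Give each training point $m/n$ vacancies, and process the cells of the active stages in order. The total number of vacancies equals the number of unassigned vectors, which is at least $m_{t+1}\ge m_t/4$ throughout stage $t$. So some training point has at least $m_t/(4n)$ vacancies, and we assign the whole current cell to it. This defines tables $D_t:\{0,1\}^r\to\{x_1,\dots,x_n\}$ for the active stages. Use the remaining vectors to fill the remaining vacancies, and put $D_t\equiv x_1$ for the inactive stages.

**The tables.** We build one output coordinate at a time, so regard $D_t$ as taking values in $[-1,1]$. Its Fourier expansion is
$$D_t(u)=\sum_{T\subseteq[r]}\widehat D_t(T)(-1)^{\sum_{s\in T}u_s},$$
and $\sum_T|\widehat D_t(T)|\le2^{r/2}$ by Parseval and Cauchy–Schwarz. Let $\zeta:[0,r]\to[-1,1]$ interpolate $\zeta(j)=(-1)^j$ linearly between the integers. It is a constant plus $r$ ReLUs with coefficients of size at most $4$. Define
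$$P_t(z)=\sum_T\widehat D_t(T)\,\zeta\Big(\sum_{s\in T}u_t(z)_s\Big).\tag{5}$$
Then $|P_t|\le2^{r/2}$ everywhere, and $P_t=D_t(u_t)$ where $h_t<\eta/2$. By Lemma A.1, $c_3(P_t)\le Cr^42^{r/2}$.

**The switch.** Put $M=2(2^{r/2}+1)/\eta+2/\varepsilon$ and
$$a_t=\sigma(1-h_t/\varepsilon),\qquad f_t=\sigma\Big(P_t+1-Mh_t-2\sum_{t'<t}a_{t'}\Big),\qquad F=-1+\sum_{t=1}^Jf_t .$$
Lemma A.1 gives $c_4(F)\lesssim\sqrt n+1/\varepsilon$.

If $h_t\ge\eta/2$, then $f_t=0$. Otherwise $|P_t|\le1$. So $f_t\in[0,2]$ always, and $f_t=0$ whenever $h_t\ge\varepsilon$ or some earlier $a_{t'}$ equals $1$. This proves (1).

Suppose stage $t$ captures $z$, and no $h_{t'}(z)$ lies in $(0,\varepsilon)$. For $t'<t$ we have $a_{t'}=f_{t'}=0$. At stage $t$ we have $a_t=1$ and $f_t=D_t(u_t)+1$. All later $f_{t'}$ vanish. Hence $F(z)=D_t(u_t(z))$.

If $0<h_t(z)<\varepsilon$, some coordinate in $B_t$ has $\eta-\varepsilon<|z^{(s)}|<\eta$. So the probability that this happens for some $t$ is at most $Jr\varepsilon$. With probability at least $1-e^{-\ell}$, it happens for at most $C(Jr\varepsilon m+\ell)$ training latent vectors, which proves (2). A fresh vector escapes capture with probability $2^{-J}\le1/m$, which proves (3). ∎

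We now prove the theorem. By Condition I, the training points are pairwise more than $5\alpha$ apart except with probability at most $n^{-2}$. We work on this event and on those of the results invoked below. Their total failure probability is at most $C/n$.

**Upper bound on the norm.** Apply Lemma A.3 with $\varepsilon=(K/m)^{1/3}$. Each coordinate of the residual $(x_{\iota(j)}-F(z_j))_j$ is a vector $y$ with $\|y\|_\infty\lesssim1$ and $|y|^2\lesssim n+\varepsilon m$. Lemma A.2 holds for all $y$ simultaneously, so we can use it to correct the residual. Every learned generator therefore satisfies
$$\|G\|\le2b^\star\lesssim\sqrt n+\frac1\varepsilon+\sqrt{\frac{n+\varepsilon m}K}\lesssim\sqrt n+\Big(\frac mK\Big)^{1/3}.\tag{6}$$

**Upper bound on the error, and part 2.** Apply Lemma B.2 to the following $2^n+1$ pairs $(U,V)$.

- $U$ and $V$ are the points at distance more than $2\alpha$ and more than $\alpha$, respectively, from the dataset.
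- For each $I\subseteq[n]$, $U$ and $V$ are the unions of the closed balls of radius $\alpha$ and $2\alpha$, respectively, around $\{x_i:i\in I\}$.

By (6), the deviation term satisfies
$$\Delta\lesssim\frac{(1+\|G\|^2)K+n}m\lesssim\delta.\tag{7}$$
Since $G$ fits $S$, the first pair gives $\operatorname{err}(G)\le\Delta$. For $I=\{i:p_i(G)<1/(16n)\}$, balance gives $|I|/n\le8|I|/(16n)+\Delta$. Hence $|I|/n\le2\Delta$. By increasing $C_1$, we may assume that $\Delta$ is smaller than any given absolute constant.

**Lower bound on the error.** This step is the isoperimetric argument of [18]. At least $n/2$ indices have $p_i(G)\ge1/(16n)$. Split the training points into two groups, each containing at least $n/8$ such indices. Let $A$ be the set of latent vectors mapped within $2\alpha$ of the first group. Its Gaussian measure lies in $[1/128,127/128]$.

The balls of radius $2\alpha$ around the training points are more than $\alpha$ apart. So any $z\notin A$ within distance $\alpha/\|G\|$ of $A$ is mapped outside all of them. By Lemma B.4,
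$$\operatorname{err}(G)\ge c\min\{1,\alpha/\|G\|\}.$$
Since $\operatorname{err}(G)\le\Delta<c$, we obtain $\|G\|>\alpha$ and $\operatorname{err}(G)\ge c\alpha/\|G\|$. Together with (6), this completes part 3.

**Lower bound on the norm.** As $1/(16n)\ge n^{-2}$, Theorem 2.1 gives $n\lesssim1+\|G\|^2\lesssim\|G\|^2$. Substituting this into (7) gives
$$\frac{c\alpha}{\|G\|}\le\operatorname{err}(G)\lesssim\frac{\|G\|^2K}m .$$
Hence $\|G\|\gtrsim(m/K)^{1/3}$ as well, which completes part 1. ∎

### A.4 Proofs for Section 3

For the first example, use a single table (5) with $r=\lceil\log_2k\rceil$ in which all $k$ points appear. Each cell has probability $2^{-r-1}\ge1/(4k)$. The norm bound follows from the estimate after (5) and Lemma A.1.

*Proof of Proposition 3.1.* In this range $b^\star\approx\sqrt n$. We first show that corrections can be made small on fresh latent vectors.

Draw $m^2$ auxiliary Gaussian vectors. Adding them at most triples $\ell$, so for large $C_0$, Lemma A.2 applies to the enlarged sample. Take any residual on $S$ with entries $\lesssim1$ and with $\lesssim Kn$ nonzero entries, and extend it by zero. It is interpolated by a network $H$ with $\|H\|\lesssim\sqrt n$ that vanishes on the auxiliary vectors. Apply Lemma B.2 to those vectors, with $U=\{y:|y|>\alpha\}$ and $V=\{y:y\ne0\}$. This gives
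$$\Pr_z[|H(z)|>\alpha]\lesssim Kn/m^2.\tag{8}$$

Take $F$ from Lemma A.3 with $\varepsilon=n^{-1/2}$. Its residual has $\lesssim n+m/\sqrt n\lesssim Kn$ nonzero entries. The corrected generator $G_-=F+H$ fits $S$ and has norm $\lesssim\sqrt n$. By Lemma A.3(3) and (8), $\operatorname{err}(G_-)\lesssim n^{-1/2}$.

Next put $\beta=Kn/m\in[n^{-1/2},1]$, and add $12\,\sigma(1-|z^{(1)}|/\beta)$ to the first output coordinate of $F$. The norm remains $\lesssim\sqrt n$. By Chernoff's bound, with probability at least $1-e^{-\ell}$ this changes the output on $\lesssim\beta m=Kn$ training latent vectors. Correct the new residual as above to obtain $G_+$.

The event $|z^{(1)}|\le\beta/2$ has probability at least $\beta/3$. On it, the first coordinate of $G_+(z)$ is at least $4$, unless the correction exceeds $\alpha$. Such an output is more than $2\alpha$ from the cube. By (8), $\operatorname{err}(G_+)\ge\beta/4$ when $C_1$ is large.

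Both generators fit $S$, so their norms are at least $b^\star$. ∎

## B Useful Lemmas

The first two lemmas use standard arguments; see [17] and [5], respectively.

**Lemma B.1.** *Let $b\ge1$ and $0<\gamma\le1$, and let $\theta_1,\dots,\theta_N$ satisfy $|\theta_j|^2+1\le R^2$. There is a set $\mathcal C\subset(\mathbb R^d)^N$ with*
$$\ln|\mathcal C|\le CL\,\frac{d^2b^2R^2}{\gamma^2}\,\ln^2\frac{2NdbR}\gamma$$
*such that every depth-$L$ network $H$ with $\|H\|\le b$ has $\max_j|H(\theta_j)-y_j|\le\gamma$ for some $y\in\mathcal C$.*

*Proof.* Each output coordinate is a scalar network of norm at most $b$, bounded by $bR$ on these inputs. By [10, Theorem 1], such networks have empirical Rademacher complexity at most $(\sqrt{2L\ln2}+1)bR/\sqrt t$ on any $t$ of the inputs. If $t$ inputs are shattered with margin $\tau$, this complexity is at least $\tau$. So the fat-shattering dimension satisfies $\operatorname{fat}_\tau\le CLb^2R^2/\tau^2$.

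By [1] (see [2, Theorem 12.8]), a class with values in $[-B,B]$ has a sup-norm $\tau$-cover on $N$ points of log-size at most $C(1+\operatorname{fat}_{\tau/4})\ln^2(2NB/\tau)$, for $\tau\le B$. Apply this to each coordinate with $\tau=\gamma/\sqrt d$, and take the product of the covers. ∎

Write $P_G(U)=\Pr_z[G(z)\in U]$, and let $\widehat P_G(U)$ be the corresponding frequency on $S$.

**Lemma B.2.** *Suppose $K\ge C\ell$. Let $\mathcal P$ be a finite family, independent of $S$, of pairs $(U,V)$ of Borel subsets of $\mathbb R^d$ with $U+\{y:|y|\le\alpha\}\subseteq V$. With probability at least $1-e^{-\ell}$, every depth-$L$ generator and every pair satisfy*
$$\widehat P_G(U)\le8P_G(V)+\Delta,\qquad P_G(U)\le8\widehat P_G(V)+\Delta,$$
*where $\Delta=\Delta(G)\lesssim\big((1+\|G\|^2)K+\ln|\mathcal P|\big)/m$.*

*Proof.* Fix $b\in[1,2m]$ and $\Delta\ge8/m$, and consider generators with $\|G\|\le b$. Let $\widehat P'_G$ denote frequencies on an independent copy $S'$ of $S$.

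If the first inequality fails, Markov's inequality gives $\widehat P'_G(V)\le2P_G(V)$ with conditional probability at least $1/2$. If the second fails, then $mP_G(U)\ge8$, and Chebyshev's inequality gives $\widehat P'_G(U)\ge P_G(U)/2$ with conditional probability at least $1/2$. By symmetry between $S$ and $S'$, the failure probability is at most four times the probability that some $G$ and some pair satisfy
$$\widehat P_G(U)>4\widehat P'_G(V)+\Delta/2.\tag{9}$$

Except with probability $2me^{-K/8}$, all $2m$ vectors have squared length at most $2K$. Condition on such vectors, and swap corresponding members of $S$ and $S'$ independently at random. Let $\mathcal C$ be the cover from Lemma B.1 on the $2m$ vectors at scale $\alpha/2$, so that $\ln|\mathcal C|\lesssim b^2K$.

For $y\in\mathcal C$ and a pair $(U,V)$, let $E$ be the set of positions at which $y$ lies within $\alpha/2$ of a point of $U$. If (9) holds and $y$ approximates $G$, then
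$$|E\cap S|>4|E\cap S'|+m\Delta/2 .$$
This requires $|E|>m\Delta/2$ and $|E\cap S|-|E\cap S'|>\frac35|E|$. The difference is a sum of at most $|E|$ independent signs. By Hoeffding's inequality, the event has probability at most $e^{-9m\Delta/100}$.

Taking $\Delta=C(\ln|\mathcal C|+\ln|\mathcal P|+\ell)/m$, with $\ln|\mathcal C|$ replaced by its bound, makes the failure probability at most $e^{-2\ell}$. Finish with a union bound over the powers of two $b\le2m$. For $\|G\|>m$ we may take $\Delta=1$. ∎

We also use Gaussian hypercontractivity [15, Chapter 11] and Gaussian isoperimetry [6].

**Lemma B.3.** *Let $z,z'$ be jointly Gaussian standard vectors with $\mathbb E[z'z^\top]=\rho I$. If $A$ and $A'$ have Gaussian measure $q$, then $\Pr[z\in A,\ z'\in A']\le q^{2/(1+|\rho|)}$.*

The case $\rho<0$ follows from the case $\rho>0$ by reflecting $z'$ and $A'$.

**Lemma B.4.** *Let $\Phi$ be the standard normal distribution function. If $A$ has Gaussian measure $\Phi(a)$, then its $t$-neighborhood has Gaussian measure at least $\Phi(a+t)$ for every $t>0$.*
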